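# PAC learning formulas of $s$ parities takes time $n^{s^{1-o(1)}}$, assuming low-noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

AND/OR/NOT formulas of size $s$ on $n$ variables can be PAC learned under any distribution in time $n^{O(\sqrt s)}$. We show that almost all of this square-root saving is lost when the leaves may be parities. Assuming that learning parity with noise (LPN) at an inverse polynomial noise rate is hard for polynomial time, learning such formulas takes time $n^{s/2^{O(\sqrt{\log s\log\log s})}}$ for every fixed $s\ge4$. A similar bound holds for growing $s$ if LPN with constant noise is subexponentially hard. Unconditionally, we give an algorithm with running time $n^{O(s/2^{c\sqrt{\log s}})}$ for a constant $c>0$.

The lower bound rests on an unconditional construction: a formula of size $d^{1+o(1)}$ that decodes a bit sent over a channel with feedback and fewer than $d$ adversarial errors. This formula has no certificate shorter than $d$ and has algebraic immunity at least $d$ over every field. A monotone formula with any of these properties needs size $d^2$.

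## 1 Introduction

Two tools account for many of the known algorithms in Valiant's distribution-independent PAC model [22]. One is linear programming, applied to a low-degree polynomial threshold function. The other is Gaussian elimination over $GF_2$, often applied inside a decision list. Hellerstein and Servedio [12] surveyed both and suggested looking for further uses of the second. They also asked whether every AND/OR/NOT formula of size $s$ has threshold degree $O(\sqrt s)$. Following work on quantum algorithms [3], Lee [17] proved that it does, so these formulas are learnable in time $n^{O(\sqrt s)}$.

In this paper we study the class on which the two tools meet: *formulas over parities*, whose $s$ leaves are arbitrary, possibly negated, parities of the $n$ variables. Such a formula is a $GF_2$ polynomial of degree at most $s$, so Gaussian elimination learns it in time $n^{O(s)}$. It also has threshold degree $O(\sqrt s)$ in its leaves, but the learner does not know the leaves.

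Kabanets *et al.* [14] learned formulas of $n^{2-\epsilon}$ parities in time $2^{O(n/\log n)}$. They pointed out that their algorithm, unlike the one for ordinary formulas, is no faster on smaller formulas. This raises the question of whether some combination of the two tools runs in time $n^{O(\sqrt s)}$, or at least in time $n^{O(s^{0.99})}$.

Under standard assumptions about LPN, stated in Section 2.2, the answer is no. Logarithms are to base 2, and for $s\geq 4$ we write
$$\psi(s)=\sqrt{\log s\,\log\log s}.$$

**Theorem 1.**

1. *Suppose that LPN in dimension $k$ with noise rate $k^{-\gamma}$ is hard for polynomial time, where $0<\gamma<1$. Then for every fixed $s\ge4$, size-$s$ formulas over parities cannot be PAC learned in time $o\big(n^{\gamma s/2^{C\psi(s)}}\big)$. Here $C$ is an absolute constant.*
2. *Suppose that LPN with some constant noise rate $\eta<1/2$ is hard for time $2^{k^\kappa}$, where $0<\kappa<1$. Let $s=s(n)\le n^\kappa$ be computable in time $\mathrm{poly}(n)$ and tend to infinity. Then size-$s$ formulas over parities cannot be PAC learned in time $2^{s/2^{C\psi(s)}}$. Here $C$ depends only on $\eta$.*

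These bounds apply to learners with arbitrary efficiently evaluatable hypotheses. A subpolynomial loss of this kind in the exponent is unavoidable:

**Theorem 2.** *There is a constant $c>0$ such that size-$s$ formulas over parities can be PAC learned in time $n^{O(s/2^{c\sqrt{\log s}})}$.*

Thus, under the first assumption, the optimal exponent of $n$ is $s/2^{(\log s)^{1/2+o(1)}}$.

| Leaves | Runtime | Technique |
|---|---|---|
| variables | at most $n^{O(\sqrt s)}$ | threshold degree [17] |
| parities | at most $n^{O(s)}$ | Gaussian elimination [folklore] |
| parities, $s\le n^{2-\epsilon}$ | at most $2^{O(n/\log n)}$ | agnostic parity learning [14] |
| parities | at most $n^{O(s/2^{c\sqrt{\log s}})}$ | decision lists [Theorem 2] |
| parities | at least $n^{\Omega(\sqrt s)}$ | repetition code [Section 3.1] |
| parities | at least $n^{s/2^{O(\psi(s))}}$ | code with feedback [Theorem 1] |

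Table 1: PAC learning size-$s$ AND/OR/NOT formulas. The last two rows are for fixed $s$ and assume that low-noise LPN is hard.

The usual way to derive such a lower bound from LPN is to let the target function correct the noise. The number of errors that it corrects becomes the exponent of the lower bound, and a monotone formula of size $s$ can correct at most $\sqrt s$. We get past this in two steps. First, we observe that the reduction allows the encoder to use *feedback*: each symbol may depend on the errors in earlier symbols. Second, we show that feedback makes nearly linear size possible.

**Theorem 3.** *For every $d\ge4$ there is an AND/OR/NOT formula $F$ of size $d\cdot2^{O(\psi(d))}$ with the following properties.*

1. *$F$ decodes one bit sent over a binary channel with feedback and fewer than $d$ errors.*
2. *Over any field, every nonzero multilinear polynomial of degree less than $d$ is nonzero at some point of $F^{-1}(0)$ and at some point of $F^{-1}(1)$.*
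3. *$F$ cannot be made constant by fixing fewer than $d$ variables.*

*Every AND/OR/NOT formula with property 3 has size $\Omega(d\cdot2^{c\sqrt{\log d}})$.*

Property 2 says that $F$ has algebraic immunity at least $d$ [18]. It rules out an analogue of Lee's theorem for decision lists. A decision list for a size-$s$ formula, with tests of the form $q(x)\ne0$, can require polynomials $q$ of degree $s^{1-o(1)}$ over every field. We know of no earlier formulas of size $d^{2-\Omega(1)}$ with property 2.

Section 2 gives the reduction and Section 3 the construction. Section 4 proves Theorem 1 and derives weaker lower bounds for ordinary formulas. Section 5 proves Theorem 2.

## 2 Distribution-independent learning and noisy parities

### 2.1 The learning model

A *formula* is a binary tree of AND and OR gates whose leaves are literals. Its *size* $|F|$ is its number of leaves. By De Morgan's laws, negating a formula does not change its size. In a *formula over parities*, each leaf is an affine function of $x\in\{0,1\}^n$ over $GF_2$.

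A PAC learner receives independent examples $(x,f(x))$, where $f$ is an unknown member of the class and $x$ comes from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis with error at most $\epsilon$ under that distribution. As in [12], a time bound applies both to the learner and to the evaluation of its hypothesis. Our lower bounds hold for $\epsilon=\delta=1/10$. In upper bounds we suppress factors polynomial in $1/\epsilon$ and $\log(1/\delta)$.

### 2.2 The assumptions

The LPN oracle with dimension $k$ and noise rate $\eta$ holds a uniformly random secret $z\in\{0,1\}^k$. Each call returns $(a,\langle a,z\rangle\oplus e)$, where $a$ is uniform and $e$ is an independent bit with $\Pr[e=1]=\eta$ [8]. The uniform oracle returns $k+1$ uniform bits.

We call LPN *hard* for a time bound if no randomized algorithm within that bound distinguishes the two oracles with advantage at least $1/(4k)$ for all large $k$. The algorithm may toss $\eta$-biased coins, and only its running time limits its number of calls.

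Hardness at noise rate about $k^{-1/2}$ underlies Alekhnovich's cryptosystem [2]. At constant noise, the algorithm of Blum, Kalai and Wasserman [9] takes time $2^{O(k/\log k)}$. This is consistent with hardness for time $2^{k^\kappa}$ for every $\kappa<1$.

### 2.3 The main technique: codes with feedback

Error correction with noiseless feedback goes back to Berlekamp [7]. We need only one-bit messages, and our concern is the size of the decoder.

A *code* of length $N$ consists of a formula $F(y_1,\dots,y_N)$ and an encoder $E$. To send $\beta\in\{0,1\}$, at step $j$ the encoder transmits
$$c_j=E(\beta,y_1,\dots,y_{j-1}),$$
and the channel delivers a bit $y_j$. Step $j$ is an *error* if $y_j\ne c_j$. We use three parameters.

- The *cost* of the code is $\max\{N,|F|\}$.
- The code is a *$(d_0,d_1)$-code* if $F(y)=\beta$ whenever $\beta$ is sent with fewer than $d_\beta$ errors.
- Its *failure probability at rate $\eta$* is the maximum over $\beta$ of $\Pr[F(y)\ne\beta]$, when errors occur independently with probability $\eta$.

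Kearns and Valiant [15] showed that decryption functions are hard to learn, and Klivans and Sherstov [16] used this argument in the presence of rare decryption errors. Masking a codeword with LPN samples is a standard encryption method [4, 11]. The next lemma combines these ideas. The additional point is that the proof still works when the codeword depends on earlier noise.

**Lemma 4.** *Let $s\le k$. Suppose that in randomized time $\mathrm{poly}(k)$ we can construct a code of a fixed length $N$ and cost at most $s$, with a $\mathrm{poly}(k)$-time encoder. Suppose that with probability at least $63/64$ its failure probability at rate $\eta$ is at most $p$.*

*If size-$s$ formulas over parities on $2k$ variables can be PAC learned in time $T$, where $(T+1)p\le1/100$, then LPN with dimension $k$ and noise rate $\eta$ can be distinguished with advantage at least $1/(4k)$ in time $T\cdot\mathrm{poly}(k)$.*

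**Proof.** Construct the code $(F,E)$ and choose independent uniform secrets $z_1,\dots,z_N\in\{0,1\}^k$. For $0\le j\le N$, an *example of type $j$* is generated as follows.

1. Choose $\beta\in\{0,1\}$ and $a\in\{0,1\}^k$ uniformly.
2. For $i=1,\dots,j$, draw a fresh $\eta$-biased bit $e_i$ and set
$$y_i=E(\beta,y_1,\dots,y_{i-1})\oplus e_i,\qquad b_i=y_i\oplus\langle a,z_i\rangle .$$
3. Choose $b_{j+1},\dots,b_N$ uniformly.
4. Output $x=(a,b_1,\dots,b_N)$, padded with zeros to $2k$ bits, with label $\beta$.

In experiment $j$ we run the learner on examples of type $j$ and accept if its hypothesis predicts the label of one more such example. A computation that exceeds $T$ steps is stopped, and the prediction is then 0. Let $P_j$ be the acceptance probability.

In experiment 0 the label is independent of $x$, so $P_0=1/2$. For experiment $N$, fix the secrets and a code with failure probability at most $p$. The function
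$$f(x)=F\big(b_1\oplus\langle a,z_1\rangle,\dots,b_N\oplus\langle a,z_N\rangle\big)$$
is a formula over parities of size at most $s$. It satisfies $f(x)=F(y)$, which equals $\beta$ except with probability $p$. If the examples were labeled by $f$, the experiment would accept with probability at least $0.9^2$. It uses at most $T+1$ examples, so
$$P_N\ge\tfrac{63}{64}(0.81-0.01)>3/4.$$

The distinguisher chooses $j\in\{1,\dots,N\}$ uniformly, constructs the code, and chooses $z_1,\dots,z_{j-1}$. To make an example, it obtains $(a,b)$ from its oracle, chooses $\beta$, and generates $y_i$ and $b_i$ for $i<j$ as above. It then sets
$$b_j=b\oplus E(\beta,y_1,\dots,y_{j-1})$$
and chooses the later bits uniformly. It does not know $y_j$, but it has no need of it.

With the LPN oracle this simulates experiment $j$, and with the uniform oracle it simulates experiment $j-1$. The advantage is $(P_N-P_0)/N\ge1/(4k)$. ■

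Feedback also suffices for algebraic immunity.

**Lemma 5.** *The formula of a $(d,d)$-code has properties 2 and 3 of Theorem 3.*

**Proof.** Let $q$ be a nonzero multilinear polynomial of degree less than $d$, and let $\beta$ be sent. We play the channel, substituting each delivered bit into $q$ and keeping the polynomial nonzero.

At step $j$, deliver $c_j$ if the substitution $y_j=c_j$ leaves a nonzero polynomial. Otherwise the current polynomial is $(y_j-c_j)q'$, where $q'$ is nonzero and does not involve $y_j$. In that case deliver $1-c_j$. This makes one error and lowers the degree by one.

We end with $q(y)\ne0$ after fewer than $d$ errors, so $F(y)=\beta$. This proves property 2. For property 3, take $q$ to be the indicator function of a subcube. ■

## 3 Small formulas that decode with feedback

### 3.1 Repetition and its limits

Let $F$ be an OR of $d$ disjoint ANDs of $d$ variables each, and let the encoder always transmit $\beta$. This is a $(d,d)$-code of cost $d^2$. With Lemma 4 it gives the bound $n^{\Omega(\sqrt s)}$ in Table 1.

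No monotone formula does better. By the inequality of Moore and Shannon [19], the size of a monotone formula is at least the product of the lengths of its shortest 0-certificate and its shortest 1-certificate. By Lemma 5 both lengths are at least $d$.

Our construction starts from a large AND, which protects the message 0 very well and the message 1 not at all. When sending 1, the encoder watches for damaged subformulas and writes their names into a limited number of *slots*. The decoder overlooks the subformulas that are named. There are few slots, so even a channel that controls all of them gains little against the message 0. The names themselves are sent with smaller codes, and damage to a name is repaired one level higher.

Using feedback to describe earlier errors is a classical idea; see Ahlswede [1]. The slots resemble the input to the surjectivity function of [6]. To keep the formula small, each subformula inspects only a few slots. For this we use a random concentrator, as in Pinsker [20].

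**Fact 6.** *Let $2\le 2q\le m\le2^b$. Each of $m$ nodes chooses $4b$ slots independently and uniformly from $2q$ slots. With probability at least $1-2^{1-2b}$, every set of at most $q$ nodes can be matched to distinct slots that they chose.*

**Proof.** If not, then by Hall's theorem there are $j\le q$ nodes whose choices all lie in some set of $j$ slots. The probability of this is at most
$$\sum_{j=1}^q m^j(2q)^j\Big(\frac{j}{2q}\Big)^{4bj}\le\sum_{j\ge1}2^{-2bj}\le2^{1-2b}.\qquad\blacksquare$$

### 3.2 An unbalanced code

Fix an integer $D\ge2$ and put $b=2D+3$.

**Lemma 7.** *Let $0\le t\le D$ and $\Lambda\ge1$ be integers, and let $K\ge\Lambda$. Suppose that for each $0\le\ell\le t$ there is a $(2^\ell,2^\ell)$-code $H_\ell$ of cost at most $K2^\ell$. Then there is a $(\Lambda2^t,2^t)$-code of cost at most $10b^4K2^t$.*

**Proof.** Take a forest of $u=8(t+1)$ complete binary trees of height $t$. It has $m_\ell=u2^{t-\ell}$ nodes at height $\ell$. Since $m_\ell\le2^b$, we can give the nodes at each height distinct $b$-bit names. Attach a *block* of $\Lambda$ fresh variables to each node at height 0.

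For height $\ell$, put $q_\ell=2^{t-\ell+1}$ and create $2q_\ell$ slots. A slot consists of $b$ copies of $H_\ell$ on fresh variables. Its *content* is the $b$-bit string that these copies decode. Since $2q_\ell\le m_\ell$, Fact 6 lets us assign to each node $v$ at height $\ell$ a set $\Gamma(v)$ of at most $4b$ of these slots, so that any set of at most $q_\ell$ nodes can be matched.

*The formula.* For each node $v$ define:

- $A_v$ is the AND of the block of $v$ if $v$ has height 0. Otherwise it is $G_{v'}\wedge G_{v''}$, where $v'$ and $v''$ are the children of $v$.
- $X_v$ is the OR, over the slots in $\Gamma(v)$, of the test that the content of the slot is the name of $v$.
- $G_v=A_v\vee X_v$.

Each test in $X_v$ is an AND of $b$ possibly negated copies of the formula of $H_\ell$. We call $v$ *excused* if $X_v=1$. The decoder $G$ is the AND of $G_v$ over the $u$ roots.

*The cost.* The blocks contribute $u2^t\Lambda$ leaves. The formulas $X_v$ at height $\ell$ contribute at most
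$$m_\ell\cdot4b\cdot b\cdot K2^\ell=4b^2uK2^t.$$
The same expression bounds the number of variables in the slots for that height. Since $\Lambda\le K$ and $t+1\le b/2$, the cost is at most
$$u2^t\big(\Lambda+4b^2(t+1)K\big)\le40b^2(t+1)^2K2^t\le10b^4K2^t.$$

*The order of transmission.* The blocks are sent first. They are followed by the slots for heights $0,1,\dots,t$, in that order. To write a string in a slot, the encoder sends each of its bits with the encoder of $H_\ell$.

*Sending 0.* The encoder transmits zeros in the blocks and writes the zero string in every slot. Whatever the channel does, each slot excuses at most one node. So the excused nodes at height $\ell$ have at most $2q_\ell2^\ell=4\cdot2^t$ blocks in their subtrees. Over all heights this accounts for at most $4(t+1)2^t$ blocks, which is half of them.

If $G=1$, then every block with no excused node on its path to the root consists of ones. This requires at least $4(t+1)2^t\Lambda\ge\Lambda2^t$ errors.

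*Sending 1.* The encoder transmits ones in the blocks. When it reaches the slots for height $\ell$, it already knows the set
$$B_\ell=\{v\text{ at height }\ell:\ A_v=0\},$$
because $A_v$ depends only on the blocks and on slots for smaller heights. If possible, it matches the nodes $v\in B_\ell$ to distinct slots in $\Gamma(v)$ and writes each node's name in its slot. It writes the zero string in all other slots for this height, and in all of them if there is no matching.

Suppose that there are fewer than $2^t$ errors in total. We show by induction on $\ell$ that $|B_\ell|\le q_\ell$ and that fewer than $2^{t-\ell}$ nodes at height $\ell$ have $G_v=0$.

Each node of $B_0$ has an error in its block, so $|B_0|<2^t\le q_0$. If $|B_\ell|\le q_\ell$, the matching exists. A node at height $\ell$ with $G_v=0$ then lies in $B_\ell$, and the content of its matched slot differs from what was written. That slot has suffered at least $2^\ell$ errors. Distinct nodes have distinct matched slots, so there are fewer than $2^{t-\ell}$ such nodes. If $\ell<t$, every node of $B_{\ell+1}$ is a parent of one of them, so $|B_{\ell+1}|<2^{t-\ell}=q_{\ell+1}$.

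At $\ell=t$ we conclude that no root has $G_v=0$. Hence $G=1$. ■

### 3.3 Balancing the code

Lemma 7 protects the message 0 against $\Lambda$ times as many errors as the codes $H_\ell$ do. Repetition extends this gain to the message 1.

**Lemma 8.** *For every $d\ge4$ there is a $(d,d)$-code of cost $d\cdot2^{O(\psi(d))}$. Moreover, a randomized $\mathrm{poly}(d)$-time procedure outputs a code of this cost and of fixed length, with a $\mathrm{poly}(d)$-time encoder, that is a $(d,d)$-code with probability at least $63/64$.*

**Proof.** Let $D=\lceil\log d\rceil$, $\lambda=\lceil\sqrt{D\log D}\,\rceil$ and $\Lambda=2^\lambda$. For $i=0,\dots,D$ we construct a $(2^i,2^i)$-code $H_i$ of cost at most $K_i2^i$, where
$$K_i=\Lambda\,(10b^4)^{\lfloor i/\lambda\rfloor}.$$

For $i\le\lambda$, use the code of Section 3.1. Its cost is $2^{2i}\le\Lambda2^i$.

For $i>\lambda$, put $t=i-\lambda$. Lemma 7 with $K=K_t$ gives a $(2^i,2^t)$-code $G$. Let $H_i$ be the OR of $\Lambda$ copies of $G$ on disjoint variables, and send the message in each copy. Suppose that there are fewer than $2^i=\Lambda2^t$ errors. If the message is 0, every copy decodes to 0. If it is 1, some copy has fewer than $2^t$ errors and decodes to 1. The cost is at most $\Lambda\cdot10b^4K_t2^t=K_i2^i$.

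The code $H_D$ is a $(d,d)$-code, and
$$\log K_D=O\big(\lambda+(D/\lambda)\log D\big)=O(\psi(d)).$$

For the randomized procedure, draw the sets $\Gamma(v)$ once for each pair $(t,\ell)$ and reuse them in all copies. There are at most $(D+1)^2\le2^b$ pairs. By Fact 6, all the choices succeed except with probability $2^{1-b}\le1/64$. The length and the bound on the cost do not depend on these choices.

To find its next symbol, the encoder descends through one chain of nested codes. At each stage it evaluates subformulas and computes at most one bipartite matching. This takes time $\mathrm{poly}(d)$. ■

Lemmas 5 and 8 give properties 1–3 of Theorem 3. Its last sentence is proved in Section 5.1.

The encoder above depends heavily on feedback. A formula for approximate majority would decode without it.

**Question 9.** *Is there a formula of size $d^{1+o(1)}$ on $3d$ variables that rejects all inputs of weight at most $d$ and accepts all inputs of weight at least $2d$?*

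## 4 Hardness of learning

### 4.1 Formulas over parities

Kabanets *et al.* [14] observed that formulas of about $n^{2.8}$ parities cannot be learned in time $2^{o(n)}$, if a certain candidate weak pseudorandom function is exponentially secure. Their observation applies even under the uniform distribution. Theorem 1 uses distributions that depend on the target, but it rests on LPN and applies to much smaller formulas.

**Proof of Theorem 1.** *Part 1.* Let $d=\lceil s/2^{C\psi(s)}\rceil$. For a large enough absolute constant $C$, there is a $(d,d)$-code of cost at most $s$. Indeed, if $d=1$ we use a single variable, and otherwise we apply Lemma 8 to $\max\{d,4\}$.

The failure probability at rate $k^{-\gamma}$ is at most $p=2^sk^{-\gamma d}$. Put $n=2k$ and $T=\lfloor k^{\gamma d}/2^{s+8}\rfloor$. For large $k$ we have $(T+1)p\le1/100$, and a learner with running time $o(n^{\gamma d})$ stops within $T$ steps. Since $s$ is fixed, Lemma 4 gives a polynomial-time distinguisher, contrary to the assumption.

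*Part 2.* Start with the code of Lemma 8, of length $N$. Replace each variable by the majority of an odd number $r=O_\eta(\log N)$ of fresh variables. The new encoder repeats each symbol $r$ times and treats the majority of the delivered bits as the delivered symbol.

By Hoeffding's inequality we can choose $r$ so that each symbol is wrong with probability at most $1/(2N)$, independently of the others. The failure probability is then at most
$$\binom Nd(2N)^{-d}\le2^{-d}.$$
Majority has efficiently constructible formulas of polynomial size [23], so the cost is still $d\cdot2^{O_\eta(\psi(d))}$.

Put $n=2k$, so that $s\le k$ for large $k$. Take $d=\lfloor s/2^{C'\psi(s)}\rfloor$, with $C'\ge1$ large enough that the cost is at most $s$. Then $d\to\infty$ and $d=o(k^\kappa)$. Let $C=C'+2$.

For large $k$, a learner with running time $2^{s/2^{C\psi(s)}}$ stops within $T=2^{\lceil d/2\rceil}$ steps, and $(T+1)2^{-d}\le1/100$. Lemma 4 gives a distinguisher with running time $2^{o(k^\kappa)}$, contrary to the assumption. ■

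Suppose that the assumption of part 2 holds for every $\kappa<1$. Then formulas of just $n$ parities require time $2^{n^{1-o(1)}}$, which nearly matches the algorithm of [14] for $n^{2-\epsilon}$ parities.

### 4.2 Ordinary formulas

A parity of $n$ variables has size at most $n$ if XOR gates are allowed, and size $O(n^2)$ if they are not [23]. Taking $s=\Theta(n^\kappa)$ in Theorem 1 gives the following.

**Corollary 10.** *Suppose that LPN with some constant noise rate is hard for time $2^{k^\kappa}$, where $0<\kappa<1$. Then PAC learning either of the following classes requires time $2^{n^{\kappa-o(1)}}$:*

- *AND/OR/XOR/NOT formulas of size $n^{1+\kappa}$;*
- *AND/OR/NOT formulas of size $O(n^{2+\kappa})$.*

In terms of the formula size $S$, the exponents approach $S^{1/2}$ and $S^{1/3}$ as $\kappa\to1$. The code of Section 3.1 gives $S^{1/3}$ and $S^{1/4}$. For ordinary AND/OR/NOT formulas our bound falls short of the upper bound from [17].

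**Question 11.** *Does a standard assumption imply that PAC learning size-$S$ AND/OR/NOT formulas requires time $2^{S^{1/2-o(1)}}$?*

## 5 A nearly matching algorithm: generalized decision lists

### 5.1 Formulas as decision lists

An $r$-decision list is a sequence of items $(T,\beta)$, where $T$ is a conjunction of at most $r$ literals and $\beta$ is a bit [21]. Its output is the bit of the first item whose conjunction is satisfied. We take the last conjunction to be empty. Let $r(f)$ be the least $r$ for which $f$ has such a list.

**Fact 12.** *Suppose that $f$ agrees with $f_0$ where $g=0$ and with $f_1$ where $g=1$.*

1. *$r(f)\le r(g)+\max\{r(f_0),r(f_1)\}$.*
2. *If $g$ depends on at most $w$ variables, then $r(f)\le\max\{w+r(f_0),\,r(f_1)\}$. The same holds with 0 and 1 exchanged.*

**Proof.** For the first part, replace each item $(T,\beta)$ of the list for $g$ by the list for $f_\beta$, with $T$ added to all its conjunctions.

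For the second part, go through the assignments to the variables of $g$ that make $g=0$. For each, write out the list for $f_0$ with that assignment added to all its conjunctions. Finish with the list for $f_1$. ■

The next lemma improves a linear bound on $r(F)$ by a constant factor, at the price of a larger additive term.

**Lemma 13.** *Let $0<\rho\le1$ and $\sigma\ge1$. If $r(F)\le\rho|F|+\sigma$ for all formulas $F$, then*
$$r(F)\le\tfrac34\rho|F|+704\,\sigma/\rho^4$$
*for all formulas $F$.*

**Proof.** Put $\rho'=3\rho/4$, $w=11\sigma/\rho^2$ and $\sigma'=64w/\rho^2=704\sigma/\rho^4$. We use induction on $|F|$, giving constants size 0. Since $r(F)\le|F|$, we may assume $|F|>\sigma'$.

*Case 1: some gate $P$ has a child $Q$ with $|Q|\le\rho'|P|$.* One value of $Q$ makes $P$ constant and leaves a formula of size at most $|F|-|P|$. The other value leaves a formula smaller than $F$. By Fact 12(2) and induction,
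$$r(F)\le\max\big\{|Q|+\rho'(|F|-|P|)+\sigma',\ \rho'|F|+\sigma'\big\}=\rho'|F|+\sigma'.$$

*Case 2: there is no such gate.* Call the maximal subformulas of size at most $w$ *pieces*. They partition the leaves of $F$. Each piece has a parent of size greater than $w$, so its own size is greater than $\rho'w$. The number $m$ of pieces therefore satisfies
$$m\sigma\le\frac{\sigma|F|}{\rho'w}\le\frac{\rho|F|}8.$$

View $F$ as a monotone read-once formula in its pieces. By distributivity, expand it both as an OR of terms and as an AND of clauses. Two pieces in a common term have an AND gate as their lowest common ancestor, while two pieces in a common clause have an OR gate. So a term and a clause share at most one piece.

Let $\theta=\sqrt{w|F|}$. Since $|F|>\sigma'$, we have $\theta\le\rho|F|/8$. While some clause has unmarked pieces of total size greater than $\theta$, mark all its pieces. This takes at most $|F|/\theta$ rounds. At the end, the unmarked pieces of any clause have total size at most $\theta$. A term gains at most one marked piece per round, so its marked pieces have total size at most $w|F|/\theta=\theta$.

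Thus, if we replace the unmarked pieces by any constants, $F$ becomes an OR of functions of at most $\theta$ variables each. If we replace the marked pieces instead, it becomes an AND of such functions. Either way it has a DNF or CNF of width at most $\theta$, and hence a decision list of that width.

One of the two classes of pieces has total size at most $|F|/2$. Apply Fact 12(1) to each piece of that class in turn, using the hypothesis of the lemma for the piece. This gives
$$r(F)\le\frac{\rho|F|}2+m\sigma+\theta\le\rho'|F|.\qquad\blacksquare$$

**Lemma 14.** *There is a constant $0<c\le1$ such that every formula $F$ of size $s\ge2$ has $r(F)=O(s/2^{c\sqrt{\log s}})$.*

**Proof.** Start from $\rho=\sigma=1$ and apply Lemma 13 $j$ times. This gives
$$r(F)\le(3/4)^js+704^j(4/3)^{2j(j-1)}\le(3/4)^js+2^{11j^2}.$$
Take $j=\lfloor\sqrt{(\log s)/22}\rfloor$, so that the last term is at most $\sqrt s$. ■

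This also completes the proof of Theorem 3. The first satisfiable conjunction in a decision list forces the output, so a formula $F$ with property 3 has $d\le r(F)\le|F|$. Lemma 14 then gives $|F|=\Omega(d\cdot2^{c\sqrt{\log d}})$.

### 5.2 Learning formulas over parities

The algorithm of Lemma 13 in [12] enumerates all possible tests of a decision list. Conjunctions of parities are too numerous for that, so we find each test by linear algebra. This is the method of nested differences of Helmbold, Sloan and Warmuth [13]. Arora and Ge [5] use a related linearization for parities with structured noise.

**Proof of Theorem 2.** Apply Lemma 14 with the leaves of the target treated as distinct variables, and then substitute the parities. A conjunction of $r$ affine functions is a $GF_2$ polynomial of degree at most $r$. So the target is a decision list whose tests lie in the space $V$ of multilinear $GF_2$ polynomials of degree at most $r=O(s/2^{c\sqrt{\log s}})$. The dimension of $V$ is $R\le(n+1)^r$.

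Given a labeled sample $S$, repeat the following until $S$ is empty.

1. Find a bit $\beta$ and a polynomial $q\in V$ that vanishes on all examples in $S$ labeled $1-\beta$ but not on all of $S$.
2. Append $(q,\beta)$ to the hypothesis, and delete from $S$ the examples on which $q=1$.

The hypothesis outputs 0 on inputs that pass no test.

A suitable pair always exists: take the first test of the target list that is satisfied by some example in $S$, together with its bit. To find a pair, compute for each $\beta$ a basis of the polynomials in $V$ that vanish on the examples labeled $1-\beta$, and try each basis element.

Each round strictly enlarges the subspace of $V$ that vanishes on all of $S$, so there are at most $R$ rounds. The hypothesis is therefore consistent with the sample and is described by $O(R^2)$ bits. By Occam's razor [10], $O((R^2+\log(1/\delta))/\epsilon)$ examples suffice. The running time is polynomial in $n$, $R$, $1/\epsilon$ and $\log(1/\delta)$. ■

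Theorems 1 and 2 differ by a factor of order $\sqrt{\log\log s}$ in the innermost exponent, as do the two bounds in Theorem 3.

**Question 15.** *Are there $(d,d)$-codes of cost $d\cdot2^{O(\sqrt{\log d})}$?*

## References

[1] R. Ahlswede. A constructive proof of the coding theorem for discrete memoryless channels with feedback. In *Transactions of the Sixth Prague Conference on Information Theory*, 1973.

[2] M. Alekhnovich. More on average case vs approximation complexity. In *Proceedings of FOCS*, 2003.

[3] A. Ambainis, A. Childs, B. Reichardt, R. Špalek, and S. Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM Journal on Computing*, 39(6), 2010.

[4] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *Proceedings of CRYPTO*, 2009.

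[5] S. Arora and R. Ge. New algorithms for learning in presence of errors. In *Proceedings of ICALP*, 2011.

[6] P. Beame and W. Machmouchi. The quantum query complexity of $AC^0$. *Quantum Information and Computation*, 12, 2012.

[7] E. Berlekamp. *Block coding with noiseless feedback*. PhD thesis, MIT, 1964.

[8] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *Proceedings of CRYPTO*, 1993.

[9] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[11] H. Gilbert, M. Robshaw, and Y. Seurin. How to encrypt with the LPN problem. In *Proceedings of ICALP*, 2008.

[12] L. Hellerstein and R. Servedio. On PAC learning algorithms for rich Boolean function classes. *Theoretical Computer Science*, 384(1), 2007.

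[13] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

[14] V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis, and I. Oliveira. Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. In *Proceedings of CCC*, 2020. arXiv:2002.08533.

[15] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

[16] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1), 2009.

[17] T. Lee. A note on the sign degree of formulas. arXiv:0909.4607, 2009.

[18] W. Meier, E. Pasalic, and C. Carlet. Algebraic attacks and decomposition of Boolean functions. In *Proceedings of EUROCRYPT*, 2004.

[19] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

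[20] M. Pinsker. On the complexity of a concentrator. In *Proceedings of the 7th International Teletraffic Conference*, 1973.

[21] R. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

[22] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

[23] I. Wegener. *The complexity of Boolean functions*. Wiley-Teubner, 1987.
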